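\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\e}{\mathbf e}

\begin{document}

\title{Sharpness-Aware Minimization with Adaptive Regularization at Saddle Points: Escape, Stalling and Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) with radius $\rho$ can be captured by a saddle point from a distance of order $\rho$. Its adaptive variant SAMAR multiplies the regularization weight by $\gamma$ when the gradient norm has grown by a factor $\chi$, and divides it by $\gamma$ otherwise. We determine when this rule releases the iterate, for exact gradients and a small learning rate $\eta$. Let $-h$ be the weakest negative curvature of the saddle, $\theta=1-(\chi-1)/(\eta h)$, and $m=(1+\gamma)(1+\gamma+\gamma^2)/(6\gamma)$. If $\theta m<1$, SAMAR escapes, provided the saddle has index one or $\gamma\le2.2$. If $1<\theta m<\gamma$, the rule creates a geometric sequence of non-stationary attractors, none of which is a stable fixed point for any constant weight. If $\theta m>\gamma$, the iterate is drawn to the saddle at a linear rate. This gives the exact value of $\chi$ needed for escape. At $\chi=1$, the last two phases meet at $\gamma=(3+\sqrt{13})/2$.
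\end{abstract}

\section{Introduction}
Sharpness-Aware Minimization (SAM) \cite{foret} descends along the gradient taken at a perturbed point. Near a saddle, that point can lie on the other side of the ridge, and SAM then moves back toward the saddle \cite{kim,compagnoni}. If the perturbed gradient is given weight $\lambda$, this happens within a distance of order $\lambda\rho$.

Zou, Deng and Sun \cite{samar} proposed SAMAR, which adapts $\lambda\in[\delta,1-\delta]$ using the ratio of successive gradient norms. An iterate falling into a saddle has a shrinking gradient, so the rule lowers $\lambda$. This could reduce the radius of capture from $\rho$ to $\delta\rho$. But a departing iterate has a growing gradient, and the rule may raise $\lambda$ again. The convergence theorem of \cite{samar} concerns only gradient norms and cannot tell which effect wins. We therefore ask:
\begin{center}
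\emph{Does the sharpness ratio rule free SAM from saddle points?}
\end{center}
We show that the answer is governed by one explicit number. When the rule fails, it can do so in a way that a constant weight cannot, by holding the iterate at an unstable fixed point.

\subsection{Contributions}
\begin{enumerate}
\item We identify three phases of full-batch SAMAR at nondegenerate saddles of smooth losses in any dimension, with exact boundaries (Theorem~\ref{th1}).
\item We obtain the sharp rule $\chi>1+\eta L(1-1/m)$ for escaping all such saddles with curvature at least $-L$, outside a slab of width $O(\delta\rho)$ (Corollary~\ref{cor}).
\item For an arbitrary radius, we give a criterion for a non-stationary point to attract SAMAR (Theorem~\ref{th2}). In the middle phase, a generic saddle is accompanied by $\Theta(\log_\gamma(1/\delta))$ such points.
\end{enumerate}

\subsection{More Related Works}
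The update with a constant weight appears in \cite{zhao,yue}. Gradient descent avoids strict saddles from almost every initial point \cite{lee}. In contrast, Kim et al.\ \cite{kim} show that an index-one saddle attracts the unnormalized SAM dynamics when $\rho h>1$. Compagnoni et al.\ \cite{compagnoni} find attraction to quadratic saddles in continuous-time models of normalized SAM. These are the closest earlier results, and both have constant hyperparameters.

Si and Yun \cite{si} construct, for a given radius, a loss on which SAM converges to a non-stationary point. Park et al.\ \cite{park} find attracting ``hallucinated minimizers'' at large radii. In both works the limit is a stable fixed point of SAM. Our attractors are unstable for a constant weight, and they occur near a given saddle at every small radius. Recent work on stationarity floors and radius scaling \cite{adly,oiko} addresses first-order convergence. Moon et al.\ \cite{moon} describe a preference of SAM for minor features in diagonal networks, which resembles the role of the weakest direction here.

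Multiplicative sign rules have been analyzed for step sizes by Plakhov and Cruz \cite{plakhov}. We borrow two ideas from control. One is the reduction of a relay system to a sliding motion \cite{utkin}. The other is the limit cycle of a bang-bang loop with delay \cite{dadalt}, of which the six-cycle below is a multiplicative form. Stabilization by a rescaled quantizer \cite{brockett} is a related mechanism. We know of no earlier analysis of the ratio rule at saddles.

\section{Methodology}
\subsection{SAMAR and Its Effective Weight}
Write $g=\nabla f$, $H=\nabla^2f$, $u=g/\|g\|$ (with $u=0$ where $g=0$), and
\[
v(x)=g(x+\rho u(x))-g(x).
\]
With exact gradients, SAMAR \cite{samar} is
\begin{align}
x_{k+1}&=x_k-\eta\big(g(x_k)+\lambda_kv(x_k)\big),\label{x}\\
\lambda_{k+1}&=\Proj_{[\delta,1-\delta]}(\gamma^{\pm1}\lambda_k).\label{lam}
\end{align}
The sign in \eqref{lam} is $+$ exactly when $k=0$ or $\|g(x_k)\|\ge\chi\|g(x_{k-1})\|$. We take $\lambda_0\in[\delta,1-\delta]$.

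Call step $k$ \emph{rising} if $\|g(x_{k+1})\|\ge\chi\|g(x_k)\|$, and \emph{falling} otherwise. Step $k$ uses $\lambda_k$, but it decides the passage from $\lambda_{k+1}$ to $\lambda_{k+2}$. This delay determines the constants in our results.

Put $\chi=1+\kappa\eta$. Where $g\ne0$ and $\langle Hu,v\rangle>0$, Taylor's formula gives
\begin{multline}\label{taylor}
\|g(x_{k+1})\|-\chi\|g(x_k)\|\\
=\eta\,\langle Hu,v\rangle\big(\Lambda(x_k)-\lambda_k\big)+O(\eta^2),
\end{multline}
with the \emph{switching weight}
\[
\Lambda=\frac{\|g\|\,(-u^THu-\kappa)}{\langle Hu,v\rangle}.
\]

While the projection is inactive, the weights stay on a \emph{ladder} $\ell\gamma^{\mathbb Z}$, whose elements we call \emph{rungs}. If $\Lambda$ is frozen between the rungs $\ell$ and $\gamma\ell$, the weights enter the cycle
\[
\ell,\ \gamma\ell,\ \gamma^2\ell,\ \gamma\ell,\ \ell,\ \ell/\gamma .
\]
Its mean is $m\ell$, where
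\begin{equation}\label{m}
m=\frac{\gamma^{-1}+2+2\gamma+\gamma^2}{6}=\frac{(1+\gamma)(1+\gamma+\gamma^2)}{6\gamma}.
\end{equation}

The following heuristic explains the three phases. For $f(x)=-hx^2/2$ and $y=|x|/\rho$, we have $\Lambda=\theta y$ with $\theta=1-\kappa/h$. The averaged motion is $\dot y=h(y-\bar\lambda)$, where $\bar\lambda$ is the mean weight. As $\Lambda$ goes from one rung to the next, $\bar\lambda/y$ falls from $\theta m$ to $\theta m/\gamma$, and then jumps back. If this range lies below $1$, then $y$ grows. If it lies above $1$, then $y$ decays. If it contains $1$, every rung attracts from both sides.

\subsection{Stability Analysis}
\begin{assumption}[Smoothness]\label{a1}
$f\in C^4(\mathbb R^d)$.
\end{assumption}
\begin{assumption}[Hyperparameters]\label{a2}
The numbers $\gamma>1$, $0<\delta<1/2$ and $\kappa\ge0$ are fixed, and $\chi=1+\kappa\eta$.
\end{assumption}
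\begin{assumption}[Nondegenerate Saddle]\label{a3}
$g(x^*)=0$, and $A=H(x^*)$ is invertible with at least one negative eigenvalue.
\end{assumption}

The \emph{index} of $x^*$ is the number of negative eigenvalues of $A$. Let $-h$ be the one closest to zero, with unit eigenvector $\e$, and let $-h_{\max}$ be the most negative one. Put $\theta=1-\kappa/h$.

A weight $\ell$ is \emph{interior} if $\gamma^2\delta<\ell<(1-\delta)/\gamma^2$. A point $x^\circ$ with $g(x^\circ)\ne0$ is a \emph{trap with rung $\ell$} if it has a neighborhood $U$ and constants $c^\circ,C^\circ>0$ with the following property. For all small $\eta$, every run with $x_0\in U$ and $\lambda_1\in\ell\gamma^{\mathbb Z}$ satisfies, for all $k$,
\begin{equation}\label{trap}
\|x_k-x^\circ\|\le C^\circ\big(\exp(-c^\circ\eta k)\|x_0-x^\circ\|+\eta\big).
\end{equation}
The initial weight need not be close to $\ell$.

\begin{theorem}[Three Phases at a Saddle]\label{th1}
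Under Assumptions \ref{a1}--\ref{a3}, there are $c,C>0$, depending only on $A,\gamma,\kappa$, such that the following holds for all sufficiently small $\rho$ and $\eta$. The required smallness may depend on $f,\gamma,\kappa,\delta$, and on $R$ in (a).

\smallskip\noindent\textbf{(a) Escape.} Let $\theta m<1$, and suppose that $m\le2$ or $(1-\kappa/h_{\max})m<1$. Fix $R\ge1$. Every run with
\[
|\langle x_0-x^*,\e\rangle|\ge2m\gamma\delta\rho
\]
reaches $\|x_k-x^*\|>R\rho$ within $C\eta^{-1}\log(R/\delta)$ steps. The same is true for every $\chi\ge1+\kappa\eta$.

\smallskip\noindent\textbf{(b) Stalling.} (i) Let $1<\theta m<\gamma$, and let $-h$ be a simple eigenvalue. For every interior $\ell$ there are two traps with rung $\ell$,
\[
x_\ell^\pm=x^*\pm(\rho\ell/\theta)\,\e+O(\rho^2).
\]
Each is a fixed point of \eqref{x} for exactly one constant weight, and is linearly unstable for that weight.

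(ii) Let $\theta m>1$, let the index be one, and let $\delta\le c$. Every run with $\|x_0-x^*\|\le c\rho$ satisfies, for all $k$,
\[
\|x_k-x^*\|\le C(\|x_0-x^*\|+\delta\rho).
\]

\smallskip\noindent\textbf{(c) Ascent.} Let $\theta m>\gamma$ and $\delta\le c$. Every run with $\|x_0-x^*\|\le c\rho$ satisfies, for all $k$,
\[
\|x_k-x^*\|\le C\big(\exp(-c\eta k)\|x_0-x^*\|+\delta\rho\big).
\]
\end{theorem}

The extra hypothesis in (a) is automatic if the index is one or $\gamma\le2.2$. In phase (a), the initial points that remain near $x^*$ lie in a slab of width $O(\delta\rho)$. In (b)(ii) and (c), they fill a ball of radius $c\rho$, however small $\delta$ is. The phases are set by the \emph{weakest} negative curvature, whereas gradient descent generically leaves along the strongest.

\begin{corollary}[Sharp Thresholds]\label{cor}
Let $L>0$. If $\kappa>L(1-1/m)$, then Theorem~\ref{th1}(a) applies at every nondegenerate saddle with $h_{\max}\le L$. If $\kappa<L(1-1/m)$, then Theorem~\ref{th1}(b)(ii) applies at every index-one saddle with $h=L$, provided $\delta\le c$.

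For $\chi=1$, no saddle is in phase (a). Every saddle is in phase (b) if $\gamma<(3+\sqrt{13})/2$, and in phase (c) if $\gamma>(3+\sqrt{13})/2$.
\end{corollary}

Indeed, $\theta m<1$ is equivalent to $\kappa>h(1-1/m)$. For $\chi=1$ we have $\theta=1$ and $m>1$, and
\[
6\gamma(m-\gamma)=(\gamma-1)(\gamma^2-3\gamma-1).
\]

The stalling mechanism needs neither a nearby saddle nor a small radius. Let $x^\circ$ satisfy
\begin{equation}\label{rest}
g\ne0,\quad g+\lambda^\circ v=0,\quad h^\circ:=-u^THu>\kappa
\end{equation}
for some $\lambda^\circ>0$, and put $\theta^\circ=1-\kappa/h^\circ$. At $x^\circ$ we have $\langle Hu,v\rangle=h^\circ\|g\|/\lambda^\circ>0$ and $\Lambda=\theta^\circ\lambda^\circ$. Let $J$ be the Jacobian of $g+\lambda^\circ v$ at $x^\circ$. If $\langle\nabla\Lambda,v\rangle\ne0$ there, let $P$ be the projection along $v(x^\circ)$ onto $T=\nabla\Lambda(x^\circ)^\perp$.

\begin{theorem}[Traps at an Arbitrary Radius]\label{th2}
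Under Assumptions \ref{a1} and \ref{a2}, let $\rho>0$, let \eqref{rest} hold, and let $\ell=\theta^\circ\lambda^\circ$ be interior.

\smallskip\noindent\textbf{(a)} Suppose that $1<\theta^\circ m<\gamma$, that $\langle\nabla\Lambda,v\rangle>0$ at $x^\circ$, and that all eigenvalues of $PJ|_T$ have positive real parts. Then $x^\circ$ is a trap with rung $\ell$. If $\chi=1$, these hypotheses force $\det J<0$, so $x^\circ$ is linearly unstable for the constant weight $\lambda^\circ$.

\smallskip\noindent\textbf{(b)} If $\theta^\circ m\notin[1,\gamma]$, then $x^\circ$ has a neighborhood that, for all small $\eta$, every run leaves within $O(1/\eta)$ steps.
\end{theorem}

Both theorems are proved in the Appendix.

\section{Numerical Examples}
The examples below are direct calculations. We report no training experiments.

\subsection{Reported Hyperparameters}
Table~\ref{tab} evaluates the boundary $\theta m=1$ for the four settings in \cite{samar}. All four have $m<\gamma$, so phase (c) does not occur. The first three boundaries are only indicative, since our theorems assume a small learning rate. The last setting has $\chi=1$, so its full-batch version is in phase (b) at every nondegenerate saddle. For $\delta=0.01$ and $\lambda_1=0.99$, its ladder has seven interior rungs, which gives fourteen traps at each saddle with $-h$ simple.

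\begin{table}[h]
\centering
\caption{Phase boundaries for the settings of \cite{samar}}\label{tab}
\begin{tabular}{c|c|c|c}
\hline
$\gamma$&$\chi$&$m$&$\theta m>1$ when\\\hline
1.55&1.100&1.358&$\eta h>0.379$\\
1.40&1.050&1.246&$\eta h>0.253$\\
1.40&1.075&1.246&$\eta h>0.380$\\
1.50&1.000&1.319&always\\\hline
\end{tabular}
\end{table}

\subsection{A Trap at a Finite Learning Rate}
Take $f(x)=-hx^2/2$, $\chi=1$, $\gamma=3/2$, $\eta h=1/20$, and an interior weight $\lambda_0=\ell$. Write $x_k=\rho\ell(1+E_k/20)$. While $|E_k|\le3$,
\[
E_{k+1}=1.05E_k+1-\lambda_k/\ell,
\]
and step $k$ is rising exactly when $\lambda_k<\ell$, or $\lambda_k=\ell$ and $E_k\ge0$.

Call a time with $\lambda_k=\ell$ \emph{up} if $\lambda_{k+1}=\gamma\ell$, and \emph{down} if $\lambda_{k+1}=\ell/\gamma$. These two types alternate. The maps from one such time to the next, with rounded coefficients, are
\[
\begin{array}{lll}
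\text{up},&E\in[0,1.3]:&E\mapsto1.2155E-2.3638,\\
\text{up},&E\in[-1.7,0):&E\mapsto1.1025E-0.5,\\
\text{down},&E\in[-2.4,0):&E\mapsto1.2155E+1.2842.
\end{array}
\]
The first two land in $[-2.4,0)$ and the third lands in $[-1.7,1.3]$. All intermediate values lie in $[-2.6,1.4]$, and time $0$ is up. Hence every run with $x_0/(\rho\ell)\in[0.915,1.065]$ satisfies
\[
0.87\le x_k/(\rho\ell)\le1.07\quad\text{for all }k.
\]
With a constant weight $\lambda$, every initial point other than $\lambda\rho$ leaves this interval.

\subsection{Rank-One Factorization}
Let $f(w_1,w_2)=\frac12\|w_1w_2^T-B\|_F^2$, where $B$ is invertible and its smallest singular value is simple. The Hessian at the origin has as eigenvalues the singular values of $B$ and their negatives. For $\chi=1$, $\gamma=3/2$ and small $\rho$, Theorem~\ref{th1}(b)(i) gives traps aligned, to leading order, with the \emph{last} singular pair of $B$. The global minimizers use the first.

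\section{Conclusions}
The ratio rule frees SAM from a saddle when $\chi-1$ exceeds $\eta h(1-1/m)$. Below this value, it stabilizes a ladder of non-stationary points or draws the iterate to the saddle. The constant $m$ comes from the one-step delay in the rule.

Our results concern exact gradients, and mini-batch noise may well destroy the six-cycle. For index one they classify all cases except the two phase boundaries. For higher index, two questions remain open: whether a whole ball is confined in phase (b), and whether the extra hypothesis in (a) is needed.

\onecolumn
\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Averaging the Weights}
A \emph{block} is a string of $N$ consecutive steps, and $\bar\lambda$ is the mean of its weights. Consecutive weights have ratio in $[1/\gamma,\gamma]$, and \eqref{m} gives
\begin{equation}\label{mb}
1<m<(\gamma+\gamma^2)/2 .
\end{equation}

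\begin{lemma}\label{l1}
There is $C_0=C_0(\gamma,\delta)$ such that the following holds.

(a) If $b\ge\gamma\delta$ and every step of a block with $\lambda_j>b$ is falling, then $\bar\lambda\le mb+C_0/N$.

(b) If $\delta<b\le(1-\delta)/\gamma$ and every step of a block with $\lambda_j<b$ is rising, then $\bar\lambda\ge mb/\gamma-C_0/N$.

(c) If step $j$ is rising with $\lambda_j\le(1-\delta)/\gamma^2$, or falling with $\lambda_j\ge\gamma^2\delta$, then the projection is inactive in the computation of $\lambda_{j+2}$.
\end{lemma}

\begin{proof}
(a) Call a maximal string of weights above $b$ an excursion. From the third weight of an excursion on, each is the previous one divided by $\gamma$. An excursion at the start of the block therefore has length at most $2+\log_\gamma(1/\delta)$, and we discard it.

The first two weights of a later excursion are at most $\gamma b$ and $\gamma^2b$, so its length is at most three. Its last weight is at most $\gamma b$. Its last step is falling, so the next three weights are at most $b$, $b/\gamma$, $b$. In units of $b$, the excursion and these three weights are bounded termwise by one of
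\[
(\gamma,\gamma^2,\gamma,1,\gamma^{-1},1),\qquad(\gamma,\gamma,1,\gamma^{-1},1),\qquad(\gamma,1,\gamma^{-1},1).
\]
The first has mean $m$. The other two arise from it by deleting $\{\gamma^2\}$ or $\{\gamma^2,\gamma\}$, so by \eqref{mb} their means are at most $m$. These groups are disjoint, and all remaining weights are at most $b\le mb$. Discarding an incomplete group at the end of the block proves (a).

(b) Call a maximal string of weights below $b$ a dip. As in (a), an initial dip has bounded length, and in units of $b/\gamma$ any later dip is bounded below by $(1,\gamma^{-1},1)$, $(1,1)$ or $(1)$. Its last step is rising, so the next three weights are at least $b$, $\gamma b$, $b$. Each such dip is thus followed by a stretch of $n\ge3$ weights that are at least $b$.

Of two consecutive weights that are at least $b$, one is at least $\gamma b$, because $b>\delta$ and $\gamma b\le1-\delta$. Any stretch of length $n$ therefore has sum at least $b+(n-1)(1+\gamma)b/2$. In units of $b/\gamma$, a dip of length three and its stretch have sum at least
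\[
(2+\gamma^{-1})+(2\gamma+\gamma^2)+(n-3)\frac{\gamma+\gamma^2}{2}\ge(n+3)m .
\]
For a shorter dip we delete terms that are at most $1<m$, so the mean is still at least $m$. An initial stretch of length $n$ has sum at least $(n-1)m$ in these units. An incomplete group at the end has at most five terms. This proves (b).

(c) In the first case $\gamma\lambda_{j+1}\le\gamma^2\lambda_j\le1-\delta$. In the second, $\lambda_{j+1}/\gamma\ge\lambda_j/\gamma^2\ge\delta$.
\end{proof}

Now work on a compact set on which $g\neq0$ and $\langle Hu,v\rangle>0$. By \eqref{taylor}, there is $K$ such that for small $\eta$,
\begin{equation}\label{switch}
\lambda_j<\Lambda(x_j)-K\eta\ \Rightarrow\ \text{step $j$ is rising},\qquad
\lambda_j>\Lambda(x_j)+K\eta\ \Rightarrow\ \text{step $j$ is falling}.
\end{equation}
During a block starting at $x_k$, the iterate and $\Lambda$ move by $O(N\eta)$, and
\begin{equation}\label{block}
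x_{k+N}=x_k-N\eta\big(g(x_k)+\bar\lambda v(x_k)\big)+O(N^2\eta^2).
\end{equation}
Given $\varepsilon>0$, fix $N\ge2C_0/\varepsilon$ and then take $\eta$ small. Lemma~\ref{l1}(a),(b) give
\begin{align}
\bar\lambda&\le m\max\{\Lambda(x_k),\gamma\delta\}+\varepsilon,\label{up}\\
\bar\lambda&\ge(m/\gamma)\Lambda(x_k)-\varepsilon\qquad\text{if }\gamma\delta\le\Lambda(x_k)\le(1-\delta)/\gamma.\label{low}
\end{align}
Suppose also that the weights of the block lie in $\ell\gamma^{\mathbb Z}$, with $\ell$ interior. Taking $b=\gamma\ell$ in (b) and $b=\ell/\gamma$ in (a) gives
\begin{equation}\label{rung}
\bar\lambda\ge m\ell-\varepsilon\ \text{ if }\Lambda>\ell+K\eta\text{ throughout},\qquad
\bar\lambda\le m\ell/\gamma+\varepsilon\ \text{ if }\Lambda<\ell-K\eta\text{ throughout}.
\end{equation}
Finally, by \eqref{switch} and Lemma~\ref{l1}(c), the weights stay on one ladder while $\Lambda(x_j)$ stays in a fixed compact set of interior weights.

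\subsection{Proof of Theorem \ref{th2}}
(a) Put $\sigma=\Lambda-\ell$. Since $v(x^\circ)$ is transversal to $T$, the integral curve of $v$ through a point $x$ near $x^\circ$ meets $x^\circ+T$ at a locally unique point $x^\circ+W(x)$. The map $W$ is $C^2$ and satisfies
\[
W(x^\circ)=0,\qquad DW(x^\circ)=P,\qquad DW(x)\,v(x)=0 .
\]
Hence $(\sigma,W)$ are $C^2$ coordinates near $x^\circ$. We derive estimates that hold while the run stays in a small box in these coordinates. There $\Lambda$ is interior, so $\lambda_k\in\ell\gamma^{\mathbb Z}$ for $k\ge1$.

\emph{The coordinate $\sigma$.} The hypothesis $1<\theta^\circ m<\gamma$ says that $m\ell/\gamma<\lambda^\circ<m\ell$. Choose $\varepsilon$ smaller than both gaps, and fix $N$ accordingly. By \eqref{block} and \eqref{rest},
\[
\sigma_{k+N}=\sigma_k-N\eta\Big[(\bar\lambda-\lambda^\circ)\langle\nabla\Lambda,v\rangle(x^\circ)+O(\|x_k-x^\circ\|+N\eta)\Big].
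\]
Let $K_1$ be large and $k\ge1$. If $\sigma_k>K_1\eta$, the first case of \eqref{rung} applies. If $\sigma_k<-K_1\eta$, the second applies. For a small enough box and small $\eta$, the bracket then has the sign of $\sigma_k$ and absolute value at least some $a>0$. Any block changes $\sigma$ by $O(\eta)$, so
\[
|\sigma_{k+N}|\le\max\{|\sigma_k|-aN\eta,\ K_2\eta\}
\]
for some $K_2$. Since we may assume $|\sigma_0|\le1$, it follows that
\begin{equation}\label{sig}
|\sigma_k|\le\exp(-a\eta k)|\sigma_0|+O(\eta).
\end{equation}

\emph{The coordinate $W$.} Because $DW\,v=0$, the weight $\lambda_k$ drops out to first order:
\[
W_{k+1}=W_k-\eta\,DW(x_k)(g+\lambda^\circ v)(x_k)+O(\eta^2)
=W_k-\eta PJW_k+\eta\,O(|\sigma_k|+\|W_k\|^2+\eta).
\]
The second equality uses $x_k-x^\circ=W_k+O(|\sigma_k|+\|W_k\|^2)$. By Lyapunov's theorem, $T$ has an inner product in which $\langle w,PJw\rangle\ge2a'|w|^2$ for some $a'>0$. For a small box and small $\eta$, this gives
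\[
|W_{k+1}|\le(1-a'\eta)|W_k|+\eta\,O(|\sigma_k|+\eta).
\]
Together with \eqref{sig}, this proves \eqref{trap} with $c^\circ=\frac12\min\{a,a'\}$ while the run is in the box. If $U$ and $\eta$ are small enough, \eqref{trap} keeps the run in the box of half the size. A block moves the iterate by $O(\eta)$, so the run never leaves.

\emph{The sign of $\det J$.} In a basis consisting of $v(x^\circ)$ and a basis of $T$, expansion along the last row and column gives
\begin{equation}\label{det}
\det\begin{pmatrix}J&v\\ \nabla\Lambda^T&0\end{pmatrix}=-\langle\nabla\Lambda,v\rangle\det(PJ|_T)<0 .
\end{equation}
Let $\kappa=0$ and $n=Hu$. Then $\Lambda-\lambda^\circ=-\langle n,g+\lambda^\circ v\rangle/\langle n,v\rangle$, so $\nabla\Lambda^T=-n^TJ/\langle n,v\rangle$ at $x^\circ$. Adding $n^T/\langle n,v\rangle$ times the upper block row to the last row turns that row into $(0,1)$. The determinant in \eqref{det} therefore equals $\det J$. So $J$ has a negative real eigenvalue, and $I-\eta J$ has an eigenvalue larger than $1$.

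(b) Here $\lambda^\circ\notin[m\ell/\gamma,m\ell]$. By \eqref{up} and \eqref{low}, for blocks starting near $x^\circ$ the difference $\bar\lambda-\lambda^\circ$ has a fixed sign and is bounded away from zero. By \eqref{block}, in a small enough neighborhood each block moves $\langle x,v(x^\circ)\rangle$ in the same direction by at least a constant times $N\eta$. The run must leave within $O(1/\eta)$ steps. \hfill$\square$

\subsection{Proof of Theorem \ref{th1}}
\emph{Rescaling.} Put $z=(x-x^*)/\rho$ and $f_\rho(z)=\rho^{-2}\big(f(x^*+\rho z)-f(x^*)\big)$. In these coordinates the run is a run of SAMAR on $f_\rho$ with radius $1$, with the same learning rate and weights. From now on $g,u,v,\Lambda$ refer to $f_\rho$.

On bounded sets, $f_\rho=\frac12z^TAz+O(\rho)$ in $C^4$. Put $\hat u=Az/\|Az\|$. On any fixed annulus around $0$,
\[
v=A\hat u+O(\rho),\qquad\langle Hu,v\rangle=\|A\hat u\|^2+O(\rho),\qquad\Lambda=\Lambda_0+O(\rho),\qquad
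\Lambda_0=\frac{\|Az\|(-\hat u^TA\hat u-\kappa)}{\|A\hat u\|^2}.
\]
The averaging estimates therefore hold on the annulus uniformly in small $\rho$, and we may replace $\Lambda$ by $\Lambda_0$ in \eqref{up} and \eqref{low}. Also,
\begin{equation}\label{zblock}
z_{k+N}=z_k-N\eta\big(Az_k+\bar\lambda A\hat u(z_k)+O(\rho+N\eta)\big).
\end{equation}
In each part below we first choose the constants that depend only on $A,\gamma,\kappa$. We then choose $\varepsilon$ small compared with $\delta$, then $N$, and finally $\rho$ and $\eta$. Write $y=\langle z,\e\rangle$.

\medskip\emph{Part (a).} Let $q(\nu)=\nu^2-mh(\nu-\kappa)$. We claim that $q>0$ at every eigenvalue $\nu$ of $-A$. This is clear for $\nu<0$. The other eigenvalues lie in $[h,h_{\max}]$. If $m\le2$, then $q$ is nondecreasing there, and $q(h)=h^2(1-\theta m)>0$. If $(1-\kappa/h_{\max})m<1$, then $m(\nu-\kappa)<\nu$ there, so $q(\nu)>\nu^2-h\nu\ge0$.

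Expanding $\hat u$ in an orthonormal eigenbasis gives, for some $a\in(0,1/2]$ depending only on $A,\gamma,\kappa$,
\[
\frac{mh\Lambda_0}{\|Az\|}=1-\frac{\sum_iq(\nu_i)\hat u_i^2}{\|A\hat u\|^2}\le1-a .
\]
If $|y|\ge2m\gamma\delta$, then $\|Az\|\ge h|y|$ also gives $m\gamma\delta h/\|Az\|\le1/2$. By \eqref{up}, a block starting at such a point with $\|z_k\|\le R$ has
\[
\bar\lambda h/\|Az_k\|\le1-a+\varepsilon/|y_k|.
\]
The $\e$-component of \eqref{zblock} is
\[
y_{k+N}=y_k\Big(1+N\eta h\Big(1-\frac{\bar\lambda h}{\|Az_k\|}\Big)\Big)+N\eta\,O(\rho+N\eta).
\]
Hence $|y_{k+N}|\ge(1+ahN\eta/2)|y_k|$. This repeats until $\|z_k\|>R$, which proves the time bound. We used only \eqref{up}, which rests on the second implication in \eqref{switch}. That implication remains true when $\chi$ is increased.

\medskip\emph{Part (b)(i).} First take the quadratic $\frac12z^TAz$. Let $\lambda^\circ=\ell/\theta$ and $z^\circ=\lambda^\circ\e$; the point $-z^\circ$ is symmetric. At $z^\circ$,
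\[
g=-h\lambda^\circ\e,\qquad u=-\e,\qquad v=h\e,\qquad\Lambda=\ell,\qquad\nabla\Lambda=\theta\e,\qquad
J=A+h^{-1}A(I-\e\e^T)A .
\]
The formula for $\nabla\Lambda$ holds because $\Lambda_0=\theta|y|$ on the axis $\mathbb R\e$ and $\Lambda_0$ is invariant under $z\mapsto2y\e-z$.

So \eqref{rest} holds with $\theta^\circ=\theta$, and $\langle\nabla\Lambda,v\rangle=\theta h>0$. We have $J\e=-h\e$. On $T=\e^\perp$ the eigenvalues of $J$ are $\nu(\nu-h)/h$, where $\nu$ runs over the other eigenvalues of $-A$. They are positive, because $\nu<0$ or $\nu>h$. All hypotheses of Theorem~\ref{th2}(a) hold.

The system $g+\lambda v=0$, $\Lambda=\ell$ in the unknowns $(z,\lambda)$ has the invertible Jacobian in \eqref{det}. Passing to $f_\rho$ perturbs this system by $O(\rho)$ in $C^2$. By the implicit function theorem, it has a solution within $O(\rho)$ of $(z^\circ,\lambda^\circ)$. This is uniform in interior $\ell$, by compactness. The hypotheses of Theorem~\ref{th2}(a) are strict inequalities, so they persist, and the solution is a trap with rung $\ell$. The simple negative eigenvalue of $J$ also persists, which gives the instability. The weight that makes the point fixed is unique because $v\ne0$.

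\medskip\emph{Estimates for (b)(ii) and (c).} Split $z=z^++z^-$ along the positive and negative eigenspaces of $A$. Put $p=\|Az^+\|$ and $G=\|Az^-\|$. Let $\mu$ be the smallest positive eigenvalue of $A$; if there is none, then $p=0$ and we set $\mu=1$.

On the whole ball $\|z\|\le2$ we have $g=Az+O(\rho)$ and $v=Au+O(\rho)$. Therefore
\[
\langle z^+,v\rangle=\langle Az^+,u\rangle+O(\rho)=\langle g^+,u\rangle+O(\rho)\ge-O(\rho),
\]
and so $\|z^+_{k+1}\|^2\le(1-2\mu\eta)\|z_k^+\|^2+O(\eta\rho+\eta^2)$. For small $\rho$ and $\eta$, as long as the run stays in this ball,
\begin{equation}\label{p}
p_k\le\|A\|\big(\exp(-\mu\eta k)\|z_0\|+\delta\big).
\end{equation}

For $G>0$, put $\omega=Az^-/G$, $M_1=-\omega^TA\omega\ge h$ and $M_2=\|A\omega\|^2$. Where $G$ is bounded below by a multiple of $\delta$, \eqref{zblock} gives
\begin{equation}\label{G}
G_{k+N}=G_k+N\eta\big(\Phi(z_k,\bar\lambda)+O(\rho+N\eta)\big),\qquad
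\Phi(z,\lambda)=G\Big(M_1-\frac{\lambda M_2}{\|Az\|}\Big).
\end{equation}
The function $\Phi$ is decreasing in $\lambda$. Every block that starts in the unit ball changes $G$ by $O(N\eta)$.

\medskip\emph{Part (c).} When $p=0$, we have $\Lambda_0=G(M_1-\kappa)/M_2>0$ and $M_1-\kappa\ge\theta M_1$. Hence
\[
\Phi\big(z,(m/\gamma)\Lambda_0\big)=G\big(M_1-(m/\gamma)(M_1-\kappa)\big)\le-Gh(\theta m/\gamma-1).
\]
Both $\Lambda_0$ and $\Phi(z,(m/\gamma)\Lambda_0)$ are continuous where $G>0$, and positively homogeneous of degree one. So there are $\alpha,c_1,c_2,c_3>0$, depending only on $A,\gamma,\kappa$, with $c_3\le\mu$, such that on the cone $p\le\alpha G$,
\[
c_1G\le\Lambda_0\le c_2G,\qquad\Phi\big(z,(m/\gamma)\Lambda_0\big)\le-2c_3G .
\]
By \eqref{low} and \eqref{G}, a block starting in this cone and in the unit ball, with $\gamma\delta/c_1\le G_k\le1/(2\gamma c_2)$, satisfies
\begin{equation}\label{contract}
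G_{k+N}\le(1-c_3N\eta)G_k .
\end{equation}

Define
\[
Q_k=C_1\big(\exp(-c_3\eta k)\|z_0\|+\delta\big),\qquad C_1=4\max\{\|A\|,\ \|A\|/\alpha,\ \gamma/c_1\}.
\]
Choose $c\le c_3$ so small that $\|z_0\|,\delta\le c$ implies $Q_0\le1/(2\gamma c_2)$, and that $p,G\le Q_0$ implies $\|z\|\le1$. We show by induction that $G_k\le Q_k$ at all multiples $k$ of $N$. It is true at $k=0$.

If $p_k\le\alpha G_k$ and $G_k\ge\gamma\delta/c_1$, then \eqref{contract} gives $G_{k+N}\le\exp(-c_3N\eta)Q_k\le Q_{k+N}$. Otherwise \eqref{p} gives
\[
G_k\le\max\{p_k/\alpha,\ \gamma\delta/c_1\}\le Q_k/4,
\]
so $G_{k+N}\le Q_k/4+O(N\eta)\le Q_{k+N}$ for small $\eta$. In both cases the next block starts in the unit ball, so \eqref{p} remains valid. The bounds on $p_k$ and $G_k$, together with the $O(N\eta)$ motion within a block, prove (c).

\medskip\emph{Part (b)(ii).} For index one, $G=h|y|$ and
\[
\Phi(z,\lambda)=hG\big(1-\lambda h/\|Az\|\big).
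\]
Put $s=\theta|y|$, which equals $\Lambda_0$ when $p=0$. Choose $\beta>1$ with $\beta^4<\min\{\theta m,\gamma\}$. Choose $\alpha>0$ so that on the cone $p\le\alpha G$,
\[
s/\beta\le\Lambda_0\le\beta s,\qquad\|Az\|\le\beta G .
\]
Let $Y=C_2(\|z_0\|+\delta)$. Take $C_2\ge\gamma^4$ so large that $s_0<Y$ and that \eqref{p} implies $p_k\le\alpha hY/\theta$. Then $z_k$ is in the cone whenever $s_k\ge Y$. Take $c$ so small that $\gamma^6Y\le1/2$, and that $s\le\gamma^3Y$ and $p\le\alpha hY/\theta$ imply $\|z\|\le1$. By \eqref{p}, it suffices to prove that $s_k\le\gamma^3Y$ for all $k$.

Suppose that this first fails at $k_1$, and let $k_0<k_1$ be the last earlier time with $s_{k_0}\le Y$. For $k_0<k<k_1$,
\[
\gamma^3\delta\le Y/\beta\le\Lambda_0(z_k)\le\beta\gamma^3Y\le1/(2\gamma^2).
\]
These bounds are interior weights. So the weights $\lambda_k$ with $k_0+2\le k\le k_1$ lie on one ladder. Choose a rung $\ell\in[Y,\gamma Y)$ of this ladder, and consider the band $\beta^2\ell\le s\le\beta^3\ell$.

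In the band, $\Lambda_0\ge\beta\ell$. For a block starting there between times $k_0+2$ and $k_1$, \eqref{rung} therefore gives $\bar\lambda\ge m\ell-\varepsilon$, and
\[
\frac{\bar\lambda h}{\|Az_k\|}\ge\frac{\theta\bar\lambda}{\beta s_k}\ge\frac{\theta(m-\varepsilon/\ell)}{\beta^4}>1,
\]
with a fixed margin. By \eqref{G}, such a block decreases $s$.

Divide the time from $k_0+2$ on into blocks. The first starts below the band. Each block changes $s$ by $O(N\eta)$, which is less than the width of the band, since $\ell\ge\delta$. By induction, every block starts with $s\le\beta^3\ell<\gamma^2Y$. Thus $s_{k_1}\le\gamma^2Y+O(N\eta)<\gamma^3Y$, a contradiction. \hfill$\square$

\end{document}
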